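\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks
\begin{document}

\title[Convexification and Collapse in Discretized Velocity Control]{Convexification and Collapse in the Discretized Velocity Control of an Advection-reaction-diffusion System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of an advection-reaction-diffusion equation by a divergence-free velocity that is penalized only by its kinetic energy. Glowinski, Song, Yuan and Yue discretized this problem by a semi-implicit time scheme and Bercovier-Pironneau elements. We determine the limits of the discrete optimal values, for homogeneous Dirichlet conditions, a nonzero initial state and a regular source. In every dimension $d\geq2$, the optimal value of the time-discrete problem converges to that of an explicit convexification of the original problem. The limit is the true optimal value if and only if the optimal adjoint state satisfies $|\nabla p|\leq\sqrt{\alpha_1}$, where $\alpha_1$ is the tracking weight. For the fully discrete problem on uniformly refined meshes of a convex polygon, with $h^{2-\kappa}\leq\Delta t\leq h^\kappa$ for some $\kappa>0$, the optimal value tends to zero for all targets, and so do all globally optimal discrete controls. In both cases the control exploits a numerical instability at negligible cost. On the same meshes, exactly divergence-free controls subject to $\Delta t|\bm v|^2\leq\nu$, with $\nu$ the diffusion coefficient, restore convergence.
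\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background and Motivation}
A substance carried by an incompressible fluid can be steered through the velocity of the fluid. The basic variational form of this question, where the velocity is charged its kinetic energy, goes back to a suggestion of J.~L.~Lions and was studied by Glowinski, Song, Yuan and Yue \cite{GSYY}. They treat diffusion implicitly and advection explicitly, impose incompressibility through the Bercovier-Pironneau pair \cite{BP}, and minimize the discrete cost by a nested conjugate gradient method. Their computations reproduce manufactured solutions accurately. Whether the discrete problems converge to the continuous one is not analyzed there.

Convergence results for related problems concern settings where the discrete state equation is stable. Kr\"oner and Vexler \cite{KV} treat the control of a bounded reaction coefficient. Wang and Zhou \cite{WZ} treat a stationary velocity control problem with an $H^1$ cost and pointwise divergence-free elements, near a local minimizer satisfying a second-order condition. Hu, Li, Zhang and Zuazua \cite{HLZZ} analyze a scheme for optimal mixing whose discrete advection is antisymmetric. The scheme of \cite{GSYY} is stable for each fixed smooth velocity. However, the minimization runs over all velocities of finite energy, and some of these destabilize it.

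That discretization and control need not commute is known from the wave equation \cite{GLL,Zuazua}, where spurious high frequencies make the discrete system harder to control. For elliptic problems, the quadrature of the cost can also spoil the discrete controls \cite{LW}. Here we find a pathology opposite to that of waves: the discrete system is too easy to control. We compute exactly what it gains.

\subsection{Model}
Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. Set
$$\mathbb S=\{\bm v\in[L^2(\Omega)]^d\,|\,\nabla\cdot\bm v=0\},\qquad \U=L^2(0,T;\mathbb S).$$
The problem of \cite{GSYY}, with homogeneous boundary data, is
\begin{equation}\tag{BCP}
j=\min_{\bm v\in\U}J(\bm v),\qquad J(\bm v)=\frac12\iint_Q|\bm v|^2dxdt+G(y,y(T)),
\end{equation}
where
$$G(y,\eta)=\frac{\alpha_1}2\iint_Q|y-y_d|^2dxdt+\frac{\alpha_2}2\int_\Omega|\eta-y_T|^2dx$$
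and $y=S(\bm v)$ solves
\begin{equation}\label{state}
\partial_ty-\nu\nabla^2y+\bm v\cdot\nabla y+a_0y=f\ \text{ in }Q,\qquad y|_\Gamma=0,\qquad y(0)=\phi.
\end{equation}
Here $\nu>0$, $a_0\in\mathbb R$, $\alpha_1,\alpha_2\geq0$, $y_d\in L^2(Q)$ and $y_T\in L^2(\Omega)$. We assume throughout that
\begin{equation}\label{data}
0\neq\phi\in L^2(\Omega),\qquad f\in C^1([0,T];L^2(\Omega))\cap C^\infty(Q).
\end{equation}
Smoothness of $f$ is required only in the open set $Q$. The adjoint state of a control $\bm u$, with $y=S(\bm u)$, is defined by
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
&-\partial_tp-\nu\nabla^2p-\bm u\cdot\nabla p+a_0p=\alpha_1(y-y_d)\ \text{ in }Q,\\
&p|_\Gamma=0,\qquad p(T)=\alpha_2(y(T)-y_T).
\end{aligned}\right.
\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

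Let $\tau=\Delta t=T/N$, and let $f_n$ and $y_d^n$ be the means of $f$ and $y_d$ over $I_n=((n-1)\tau,n\tau]$. We identify sequences with step functions on these intervals. The time discretization of \cite{GSYY} is $y_0=\phi$ and
\begin{equation}\label{semi}
y_n\in H_0^1(\Omega),\qquad\frac{y_n-y_{n-1}}\tau-\nu\nabla^2y_n+\bm v_n\cdot\nabla y_{n-1}+a_0y_{n-1}=f_n,
\end{equation}
with the cost
\begin{equation}\label{cost}
J^\tau(\bm v)=\frac\tau2\sum_{n=1}^N\left(\|\bm v_n\|^2+\alpha_1\|y_n-y_d^n\|^2\right)+\frac{\alpha_2}2\|y_N-y_T\|^2.
\end{equation}
Let $j^\tau$ be the infimum of $J^\tau$ over all $\bm v_n\in\mathbb S\cap[L^\infty(\Omega)]^d$. Boundedness serves only to make $\bm v_n\cdot\nabla y_{n-1}=\nabla\cdot(y_{n-1}\bm v_n)$ an element of $H^{-1}(\Omega)$; see Remark \ref{rem:L2}.

For the space discretization we assume:
\begin{itemize}
\item[(M)] $\Omega\subset\mathbb R^2$ is a convex polygon, the triangulation $\mathcal T_H$ is obtained from a fixed triangulation $\mathcal T_0$ by repeated midpoint refinement, and $\mathcal T_h$ is obtained from $\mathcal T_H$ by one more such refinement.
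\end{itemize}
Let $V_h$ and $\Lambda_H$ be the continuous piecewise affine functions on $\mathcal T_h$ and $\mathcal T_H$, and let $V_{0h}$ and $\Lambda_{0H}$ be their subspaces with zero trace. The controls $\bm v_n$ are now taken in
$$\mathbb S_h=\{\bm v\in V_h\times V_h\,|\,(\bm v,\nabla q)=0,\ \forall q\in\Lambda_{0H}\}.$$
The states start from $y_0=\phi_h\in V_h$, where $\phi_h\to\phi$ in $L^2(\Omega)$, and $y_n\in V_{0h}$ satisfies
\begin{equation}\label{full}
\Big(\frac{y_n-y_{n-1}}\tau+\bm v_n\cdot\nabla y_{n-1}+a_0y_{n-1}-f_n,\varphi\Big)+\nu(\nabla y_n,\nabla\varphi)=0,\quad\forall\varphi\in V_{0h}.
\end{equation}
Let $j_h^\tau$ be the resulting minimum of \eqref{cost}. It is attained because the problem is finite-dimensional and coercive.

\subsection{Difficulties and Goals}
We prove three results under \eqref{data}.

First, the time discretization convexifies the problem. Allow an additional flux $\bm r$ in \eqref{state}, so that $f$ becomes $f-\nabla\cdot\bm r$, and charge $\sqrt{\alpha_1}\iint_Q|\bm r|$ for it. This problem is convex in suitable variables; call its value $j_*$. Theorem \ref{thm:time} states that $j^\tau\to j_*$, and that $j_*=j$ exactly when the optimal adjoint state satisfies
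\begin{equation}\label{cert}
|\nabla p|\leq\sqrt{\alpha_1}\quad\text{a.e. in }Q.
\end{equation}

Second, the fully discrete problem collapses. If (M) holds and $h^{2-\kappa}\leq\tau\leq h^\kappa$ for some $\kappa>0$, then $j_h^\tau\to0$ for all targets (Theorem \ref{thm:collapse}). This range contains the choice $\tau=h/2$ of \cite{GSYY}.

Third, under (M), convergence is restored by changing only the set of discrete controls (Theorem \ref{thm:repair}).

The first two results are asymptotic and concern global minima. They do not say at which resolution the effects appear, or that a descent method will find them.

\subsubsection{Difficulties in Time Discretization}
Explicit advection amplifies short waves when $\tau|\bm v|^2\gg\nu$. Such a velocity is cheap only if its support is small, while its effect must be spread out and must attain the exact price $\sqrt{\alpha_1}$. We amplify a wave inside thin slabs and then apply, for one step, a velocity parallel to the slabs and in phase with the wave. Producing a mean flux from concentrated oscillations in phase is an idea from convex integration for transport equations, see Modena and Sz\'ekelyhidi \cite{MS} and, for concentration in time, Cheskidov and Luo \cite{CL}. In those works the oscillation of the scalar is prescribed. Here the scheme determines the scalar uniquely, so its oscillation has to be grown from the existing state.

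\subsubsection{Difficulties in Space Discretization}
Fields in $\mathbb S_h$ are only weakly divergence-free, a known source of error in flow computations \cite{JLMNR}. They can therefore create mass. To use this, one must follow a grid-scale disturbance through the nonlocal diffusion solves. We do so with two exact local identities of the Bercovier-Pironneau pair.

\subsection{Organization}
Section \ref{se:convex} introduces the convexified problem and its dual. Section \ref{se:pulse} reduces upper bounds for the discrete values to the construction of short control pulses. Sections \ref{se:time} and \ref{se:space} treat the time and space discretizations. Section \ref{se:examples} gives two examples, and Section \ref{se:conclusion} concludes.

\section{The convexified problem and its dual}\label{se:convex}
\subsection{Preliminaries}
Divergence-free fields that are smooth near $\overline\Omega$ are dense in $\mathbb S$. Indeed, if $\bm w\in\mathbb S$ is orthogonal to them, its extension by zero is a gradient $\nabla q$, with $q$ locally constant outside $\overline\Omega$ and zero near infinity. Testing with gradients of fundamental solutions of the Laplacian shows that $q=0$ outside $\overline\Omega$. Thus $q\in H_0^1(\Omega)$ and $\|\bm w\|^2=(\bm w,\nabla q)=0$. In particular, bounded controls are dense in $\U$.

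We use the following form of the Aubin-Lions argument. Suppose that a sequence is bounded in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ and that its pairings with each $\varphi\in C_0^\infty(\Omega)$ are asymptotically equicontinuous in time. Then a subsequence converges weakly in $L^2(\Omega)$, uniformly in $t$. It also converges strongly in $L^2(Q)$, because $\|z\|^2\leq\|z\|_{H^{-1}}\|\nabla z\|$.

The next lemma is essentially known; see \cite{BCC} for uniqueness on the torus. It holds for all $\phi\in L^2(\Omega)$ and $f\in L^2(Q)$, and hence applies also to \eqref{adjoint}.

\begin{lemma}\label{lem:state}
For $\bm v\in\U$, equation \eqref{state} has exactly one distributional solution in $L^2(0,T;H_0^1(\Omega))$ that is weakly continuous with values in $L^2(\Omega)$. If bounded controls $\bm v_k$ tend to $\bm v$ in $\U$, then $S(\bm v_k)\to S(\bm v)$ in $C([0,T];L^2(\Omega))$. For bounded $\bm z\in\U$,
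\begin{equation}\label{lip}
\sup_t\|S(\bm v+\bm z)(t)-S(\bm v)(t)\|\leq C\|\bm z\|_{L^\infty}.
\end{equation}
Moreover, \textup{(BCP)} has a solution.
\end{lemma}
\begin{proof}
For bounded controls the usual variational theory applies, and the energy estimate is independent of the control. If $\phi$ and $f$ are bounded, the maximum principle and the energy estimate give $\sup_t\|S(\bm v_k)-S(\bm v_l)\|\leq C\|\bm v_k-\bm v_l\|_Q$. By approximation of the data, $S(\bm v_k)$ is a Cauchy sequence in general, and its limit is a solution. The energy estimate also gives \eqref{lip}, first for $\bm v_k$ and then in the limit.

For uniqueness we may take $a_0=0$. Let $y$ be a solution with zero data. Test the equation for a Steklov time average $y^\epsilon$ with $\arctan y^\epsilon$, and let $\epsilon\to0$, using $\bm v\cdot\nabla y\in L^1(Q)$. With $\beta(s)=\int_0^s\arctan$, the advection term becomes $\iint\bm v\cdot\nabla\beta(y)=0$. Hence $\int_\Omega\beta(y(t))\leq0$ and $y=0$.

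Finally, the compactness statement above shows that $J$ is weakly lower semicontinuous. It is also coercive.
\end{proof}

The schemes behave well under the classical stability condition.

\begin{lemma}\label{lem:stable}
Consider \eqref{semi} as $\tau\to0$, or \eqref{full} as $h,\tau\to0$, with controls $\bm v_n\in\mathbb S$ such that $\tau\|\bm v_n\|_{L^\infty}^2\leq\nu$. Suppose that the controls converge weakly to $\bm v$ in $\U$. Then the states are bounded in $L^2(\Omega)$ and converge to $y=S(\bm v)$ in $L^2(Q)$, and $y_n\rightharpoonup y(t)$ in $L^2(\Omega)$ whenever $n\tau\to t$. If the controls are uniformly bounded, this last convergence is strong. The same holds on a subinterval, for starting values that converge in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
Since $\nabla\cdot\bm v_n=0$, the advection term tested with $y_n$ equals $((y_n-y_{n-1})\bm v_n,\nabla y_n)$. Young's inequality gives
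$$\tfrac12\|y_n\|^2-\tfrac12\|y_{n-1}\|^2+\tau\left(\nu-\tfrac\tau2\|\bm v_n\|_{L^\infty}^2\right)\|\nabla y_n\|^2\leq\tau(f_n-a_0y_{n-1},y_n),$$
and hence the energy bounds. If $\varphi$ belongs to $C_0^\infty(\Omega)$, or is the nodal interpolant of such a function in the case of \eqref{full}, the scheme gives $|(y_n-y_l,\varphi)|\leq C(|n-l|\tau)^{1/2}$. Compactness lets us pass to the limit, and Lemma \ref{lem:state} identifies it. For uniformly bounded controls, sum the displayed inequality and compare with the energy equality for $y$. This gives $\limsup\|y_n\|\leq\|y(t)\|$.
\end{proof}

\subsection{Convexification and Duality}
For $\bm m\in[L^2(Q)]^d$, let $y_{\bm m}$ solve
$$\partial_ty-\nu\nabla^2y+\nabla\cdot\bm m+a_0y=f,\qquad y|_\Gamma=0,\qquad y(0)=\phi.$$
For $\bm v\in\U$, $y\in L^2(Q)$ and $\eta\in L^2(\Omega)$, put
$$J_*(\bm v,y,\eta,\bm m)=\frac12\|\bm v\|_Q^2+G(y,\eta)+\sqrt{\alpha_1}\iint_Q|\bm m-y\bm v|\,dxdt.$$
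The convexified problem is
\begin{equation}\label{relaxed}
j_*=\inf_{\bm v,\bm m}J_*(\bm v,y_{\bm m},y_{\bm m}(T),\bm m).
\end{equation}
The functional $J_*$ is continuous. It is convex because
$$\tfrac12|\bm v|^2+\tfrac{\alpha_1}2y^2+\sqrt{\alpha_1}|\bm m-y\bm v|=\max_{|\bm\xi|\leq\sqrt{\alpha_1}}\left\{\tfrac12|\bm v|^2+\tfrac{\alpha_1}2y^2+\bm\xi\cdot(\bm m-y\bm v)\right\}$$
is a maximum of convex quadratic functions. Taking $\bm m=S(\bm v)\bm v$ with $\bm v$ bounded, and using Lemma \ref{lem:state}, we see that $j_*\leq j$.

Let $A$ be the operator $-\nabla^2$ on $L^2(\Omega)$ with Dirichlet conditions, and set
$$\mathcal P=\{p\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))\,|\ p\text{ satisfies }\eqref{cert}\}.$$
For $p\in\mathcal P$ and $q=-\partial_tp+\nu Ap+a_0p$, define the Lagrangian
\begin{multline*}
\Lp(\bm v,y,\eta)=\frac12\|\bm v\|_Q^2+G(y,\eta)+\iint_Q(y\bm v\cdot\nabla p-yq+fp)\,dxdt\\-(\eta,p(T))+(\phi,p(0)).
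\end{multline*}
Testing the state equations with $p$ gives
\begin{equation}\label{weakdual}
\Lp(\bm v,y_{\bm m},y_{\bm m}(T))\leq J_*(\bm v,y_{\bm m},y_{\bm m}(T),\bm m),\qquad \Lp(\bm v,S(\bm v),S(\bm v)(T))=J(\bm v).
\end{equation}
The equality holds first for bounded $\bm v$, and then for all $\bm v\in\U$ by Lemma \ref{lem:state}.

\begin{lemma}\label{lem:dual}
We have $j_*=\max_{p\in\mathcal P}\inf\Lp$.
\end{lemma}
\begin{proof}
By \eqref{weakdual}, $\inf\Lp\leq j_*$. For the converse we use the perturbation method of convex duality \cite{ET}. The function
$$(\theta,\theta_T)\mapsto\inf_{\bm v,\bm m}J_*(\bm v,y_{\bm m}+\theta,y_{\bm m}(T)+\theta_T,\bm m)$$
is convex, nonnegative and locally bounded on $L^2(Q)\times L^2(\Omega)$. It therefore has a subgradient $(q,p_T)$ at zero. Let $p$ be the variational solution of $-\partial_tp+\nu Ap+a_0p=q$ with $p(T)=p_T$. Testing the equation of $y_{\bm m}$ with $p$ turns the subgradient inequality into
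$$J_*(\bm v,y,\eta,\bm m)+\iint_Q(\bm m\cdot\nabla p-yq+fp)\,dxdt-(\eta,p_T)+(\phi,p(0))\geq j_*$$
for all $\bm v,y,\eta,\bm m$. Taking $\bm v,y,\eta$ equal to zero and scaling $\bm m$ gives \eqref{cert}. Hence $p_T\in H_0^1(\Omega)$, and $p\in\mathcal P$ by maximal regularity. Letting $\bm m\to y\bm v$ in $L^1(Q)$ gives $\Lp\geq j_*$.
\end{proof}

A bound on the adjoint state was used to certify global optimality in semilinear elliptic control by Ahmad Ali, Deckelnick and Hinze \cite{ADH}. Part (i) below is of the same kind.

\begin{lemma}\label{lem:cert}
Let $\bm u\in\U$, $y=S(\bm u)$, and let $p$ solve \eqref{adjoint}.
\begin{enumerate}
\item[(i)] Suppose that $|\nabla p|\leq\vartheta\sqrt{\alpha_1}$ with $0\leq\vartheta\leq1$. Suppose also that $\bm u$ is optimal, or that
\begin{equation}\label{first}
\iint_Q(\bm u-p\nabla y)\cdot\bm z\,dxdt=0\quad\text{for all bounded }\bm z\in\U.
\end{equation}
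Then $p\in\mathcal P$, $J(\bm u)=j=j_*$, and $\Lp(\bm v,\cdot,\cdot)\geq j+\frac{1-\vartheta}2\|\bm v-\bm u\|_Q^2$.
\item[(ii)] If $\bm u$ is optimal and $j_*=j$, then \eqref{cert} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\bm u\cdot\nabla p\in L^2(Q)$ and $p(T)\in H_0^1(\Omega)$, so $p\in\mathcal P$. Equation \eqref{adjoint} says that the derivatives of $\Lp$ in $y$ and $\eta$ vanish at $(\bm u,y,y(T))$. The derivative in $\bm v$ is the left side of \eqref{first}. By \eqref{weakdual} and \eqref{lip}, $J(\bm u+s\bm z)-J(\bm u)$ equals $s$ times that left side plus $O(s^2)$. Thus optimality implies \eqref{first}, and in either case $(\bm u,y,y(T))$ is a critical point of the quadratic functional $\Lp$. Its quadratic part is at least $\frac{1-\vartheta}2\|\bm v\|_Q^2$. Hence $\Lp\geq J(\bm u)+\frac{1-\vartheta}2\|\bm v-\bm u\|_Q^2$, and $J(\bm u)=\inf\Lp\leq j_*\leq j$.

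(ii) Let $\tilde p$ attain the maximum in Lemma \ref{lem:dual}. By \eqref{weakdual}, $(\bm u,y,y(T))$ minimizes $\mathcal L_{\tilde p}$. So $\tilde p$ solves \eqref{adjoint}, and $\tilde p=p$ by uniqueness.
\end{proof}

\section{Reduction to control pulses}\label{se:pulse}
In this section we replace the additional flux by finitely many jumps of the state, and show that it suffices to realize one jump in the discrete schemes.

\subsection{Trajectories with Jumps}
A velocity has no effect where the state is constant. We therefore call a field $\bm r$ \emph{adapted} to $Y\in C^\infty(\Omega)$ if it is a finite sum $\sum_ia_i^2\bm e^{i}$, where the $a_i\in C_0^\infty(\Omega)$ have disjoint supports, the $\bm e^i$ are constant unit vectors, and $\bm e^i\cdot\nabla Y\neq0$ on $\supp a_i$. If $\nabla Y\neq0$ a.e., adapted fields are dense in $[L^2(\Omega)]^d$. To see this, cover almost all of $\{\nabla Y\neq0\}$ by small disjoint balls, on each of which a given continuous field is close to a constant vector that is nowhere orthogonal to $\nabla Y$.

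A \emph{plan} consists of a bounded control $\bm v\in\U$, times $0<t_0<\dots<t_M<T$ near which $\bm v$ vanishes, and fields $\bm r_l\in[L^2(\Omega)]^d$. Its state solves \eqref{state} between these times, with
$$y(t_l+)=y(t_l-)-\nabla\cdot\bm r_l.$$
By the smoothing of the heat equation, $y(t_l-)\in C^\infty(\Omega)\cap H_0^1(\Omega)$. For the same reason $y\in L^2(Q)$, $y(T)\in L^2(\Omega)$ and $y(t_l-)\in C^1_{loc}(\Omega)$ depend continuously on the fields in $L^2$. The plan is \emph{adapted} if each $\bm r_l$ is adapted to $y(t_l-)$.

\begin{lemma}\label{lem:plan}
Let $\bm v\in\U$ be bounded, $\bm r\in[L^2(Q)]^d$, and let $y$ solve \eqref{state} with $f-\nabla\cdot\bm r$ in place of $f$. For every $\epsilon>0$ there is an adapted plan, with control $\tilde{\bm v}$ and state $\tilde y$, such that
$$|\tilde{\bm v}|\leq|\bm v|,\qquad\sum_l\|\bm r_l\|_{L^1(\Omega)}\leq\|\bm r\|_{L^1(Q)}+\epsilon,\qquad G(\tilde y,\tilde y(T))\leq G(y,y(T))+\epsilon.$$
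\end{lemma}
\begin{proof}
We may assume that $\bm r$ is smooth with compact support in $Q$. The integrand in Duhamel's formula for the source $-\nabla\cdot\bm r$ is then continuous with values in $L^2(\Omega)$, so its Riemann sums converge boundedly at every time. Thus $\bm r$ may be replaced by jumps at times $t_l=lT/(M+1)$, $1\leq l\leq M$, with $\bm r_l=\frac T{M+1}\bm r(t_l)$. Next set $\bm v=0$ on short intervals at $0$ and around each $t_l$. By the energy estimate this changes the state arbitrarily little. We still call the state $y$.

Since $\phi\neq0$, the first of these intervals contains a time $t_0>0$ with $y(t_0)\neq0$. This function is not constant, so there is a nonzero field $\bm r_0=a^2\bm e$ adapted to it. Adding at $t_0$ the jump given by $s\bm r_0$, $s>0$, changes the later state to $y+s\xi$. Here $\xi$ solves the homogeneous equation with $\xi(t_0)=-\bm e\cdot\nabla(a^2)\neq0$. A solution of a heat equation with bounded lower-order coefficients and Dirichlet conditions that vanishes at one time vanishes at all earlier times \cite{BT}. So $\xi(t_l)\neq0$ for $l\geq1$. As $\bm v=0$ just before $t_l$, the function $\xi(t_l)\in H_0^1(\Omega)$ is real analytic in $\Omega$. Hence $\nabla\xi(t_l)\neq0$ a.e.

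The sets $\{\nabla y(t_l-)+s\nabla\xi(t_l)=0\}$ for different $s$ thus meet in null sets, and only countably many have positive measure. Fix a small $s$ for which they are null for all $l\geq1$.

Finally, for $l=M,M-1,\dots,1$ in this order, replace $\bm r_l$ by an adapted field. This does not affect the state before $t_l$. If the new field is close enough to $\bm r_l$ in $L^2$, the later fields remain adapted and the costs change arbitrarily little.
\end{proof}

\subsection{Pulses}
We treat both schemes together. For \eqref{full}, $A$ denotes the Galerkin Laplacian on $V_{0h}$, and functions and measures are identified with their $L^2$ representatives in $V_{0h}$. Put
$$L=I+\nu\tau A,\quad E=(1-a_0\tau)L^{-1},\quad\|z\|_{-1}=\|A^{-1/2}z\|,\quad\|z\|_*^2=\|z\|_{-1}^2+\tau\|z\|^2.$$
The spectral theorem gives, for $1\leq n\leq N$,
\begin{gather}
\|L^{-1}z\|_*+\tau\|\nabla L^{-1}z\|\leq C\|z\|_{-1},\qquad\|L^{-1}z-z\|_*\leq C\tau^{1/2}\|z\|,\label{sp1}\\
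\|L^{-1}z\|_*\leq C\tau^{-1/2}\|A^{-1}z\|,\qquad n\tau\|AE^nz\|\leq C\|z\|,\label{sp2}\\
\tau\sum_{i=0}^N\|E^iz\|^2+n\tau\|E^nz\|^2\leq C\|z\|_*^2.\label{sp3}
\end{gather}
Constants never depend on $h$ or $\tau$. We write $X\lessapprox X'$ if $X\leq C_\epsilon\tau^{-\epsilon}X'$ for every $\epsilon>0$.

\begin{definition}\label{def:pulse}
A scheme \emph{has pulses of price} $\gamma$ if the following holds. Let $t_*\in(0,T)$, and let $\bar y_n$ solve the scheme with zero control for $n\tau$ in a fixed neighborhood of $t_*$. Suppose that the $\bar y_n$ are bounded in $L^2(\Omega)$ and tend in $L^2(\Omega)$ to $Y\in C^\infty(\Omega)$ whenever $n\tau\to t_*$. Let $\bm r$ be adapted to $Y$. Then there are admissible controls $\bm v_n$ on a bounded number of consecutive steps, beginning with step $\lfloor t_*/\tau\rfloor$, for which the new states $y_n=\bar y_n+w_n$ satisfy
$$\limsup\frac\tau2\sum_n\left(\|\bm v_n\|^2+\alpha_1\|w_n\|^2\right)\leq\gamma\|\bm r\|_{L^1(\Omega)},\qquad\|w_{n'}+\nabla\cdot\bm r\|_*\to0.$$
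The sum is over these steps, and $n'$ is the last of them.
\end{definition}

The response $w_n$ vanishes before the pulse and solves
\begin{equation}\label{response}
Lw_n=(1-a_0\tau)w_{n-1}-\tau\bm v_n\cdot\nabla(\bar y_{n-1}+w_{n-1}).
\end{equation}

\begin{lemma}\label{lem:upper}
Suppose that a scheme has pulses of price $\gamma$. Let $\bm v,\bm r,y$ be as in Lemma \ref{lem:plan}, with $\bm v=0$ in the fully discrete case. Then the upper limit of the discrete optimal values is at most
$$\tfrac12\|\bm v\|_Q^2+G(y,y(T))+\gamma\|\bm r\|_{L^1(Q)}.$$
\end{lemma}
\begin{proof}
Take a plan from Lemma \ref{lem:plan}. Use the time averages of $\tilde{\bm v}$ as controls, and insert a pulse for $\bm r_l$ at each $t_l$. We argue by induction on $l$. Lemma \ref{lem:stable} gives convergence to $\tilde y$ up to $t_l$, and the hypotheses of Definition \ref{def:pulse} with $Y=\tilde y(t_l-)$. On each step of the pulse $\tau\|\bar y_n-y_d^n\|^2\to0$. So these steps contribute at most $\gamma\|\bm r_l\|_{L^1}+o(1)$ to \eqref{cost}.

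After the pulse the state is the sum of a function tending to $\tilde y(t_l+)$ in $L^2(\Omega)$ and a remainder tending to zero in $\|\cdot\|_*$. The control then vanishes for a fixed time $\delta$, during which the remainder evolves by $E$. By \eqref{sp3} it tends to zero in $L^2$ over this time interval, and in $L^2(\Omega)$ at its end. Lemma \ref{lem:stable} therefore applies again from $t_l+\delta$. Adding the costs and letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Time discretization}\label{se:time}
\subsection{Construction of a Pulse}
The pulse first plants a small wave, then amplifies it, and finally converts it into a flux.

\begin{lemma}\label{lem:pulse}
For every $\rho>0$, scheme \eqref{semi} has pulses of price $\frac12(\rho+\alpha_1/\rho)$.
\end{lemma}
\begin{proof}
For $n\tau$ near $t_*$, the $\bar y_n$ are bounded in $C^3$ on compact subsets of $\Omega$. This is the interior estimate for the implicit heat scheme, obtained by differentiating the scheme repeatedly in $x$ and testing with cutoff functions; it uses $f\in C^\infty(Q)$. In particular $\bar y_n\to Y$ in $C^1_{loc}(\Omega)$ as $n\tau\to t_*$.

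We write the proof for $\bm r=a^2\bm e_1$, with $\partial_1Y\neq0$ on $\supp a$. All controls and explicit terms below are supported in an arbitrarily small fixed neighborhood of $\supp a$, and the remainder is estimated globally. For a general adapted field we therefore add the constructions, each in its own coordinates.

Number the steps of the pulse $n=0,\dots,\ell+1$, and put
$$\ell=103,\quad K=\tau^{-1/100},\quad\lambda=|\log\tau|,\quad k=\lambda\tau^{-1/2},\quad\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0).$$
Thus $k\geq K^{50}$. We write $D^s$ for derivatives of order $s$, and $O(\cdot)$ refers to the maximum norm.

\emph{Step 1: the envelope.} Choose $\sigma_0\in C_0^\infty(-1,1)$ with $\int\sigma_0^2=1$, and let
$$\sigma(x_2)=K^{3/2}\sum_{i\in\mathbb Z}\sigma_0\big(K^4(x_2-i/K)\big).$$
Let $\omega(x_1)\in[0,1]$ vanish within distance $2K^{-8}$ of $K^{-4}\mathbb Z$ and equal one beyond distance $3K^{-8}$, with $|D^s\omega|\leq C_sK^{8s}$. Then $a_\tau=a\sigma\omega$ satisfies
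\begin{equation}\label{envelope}
|D^sa_\tau|\leq C_sK^{2+8s},\qquad\|a_\tau\|\to\|a\|,\qquad\|\partial_1(a_\tau^2-a^2)\|_{-1}\to0.
\end{equation}
Indeed, $\|a^2\sigma^2(1-\omega^2)\|^2\leq CK^3K^{-4}$. Also $\sigma^2-1=\Sigma'$ with $\Sigma=\Sigma(x_2)=O(K^{-1})$, so that $\int a^2(\sigma^2-1)\to0$ and
$$\partial_1\big(a^2(\sigma^2-1)\big)=\partial_2\big(\Sigma\,\partial_1(a^2)\big)-\Sigma\,\partial_1\partial_2(a^2)\to0\quad\text{in }H^{-1}(\Omega).$$

\emph{Step 2: the amplifier.} Let $\Theta(x_1)$ be the distance to $2K^{-4}\mathbb Z$, mollified with radius $K^{-8}$. Let $\varrho(x_2)$ be a cutoff at scale $K^{-4}$ that equals one within distance $2K^{-4}$ of $K^{-1}\mathbb Z$ and vanishes beyond distance $3K^{-4}$. Let $\chi\in C_0^\infty(\Omega)$ be fixed and equal to one near $\supp a$. The divergence-free field $\bm b=\nabla^\perp(\chi\varrho\Theta)$ satisfies
$$|D^s\bm b|\leq C_sK^{8s},\qquad|\supp\bm b|\leq CK^{-3},$$
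and near $\supp a_\tau$ it is locally constant, equal to $\pm\bm e_2$. We take
$$\bm v_n=K\tau^{-1/2}\bm b,\qquad1\leq n\leq\ell.$$
These steps have $\tau\|\bm v_n\|^2\leq C/K\to0$.

Let $B=1-a_0\tau-K\tau^{1/2}\bm b\cdot\nabla$ and $\beta=1-a_0\tau-\ii K\lambda b_2$. On smooth functions supported in $\supp a_\tau$, the operators $B$ and $L$ have locally constant coefficients and commute. With $c=(2/(\rho\tau))^{1/2}$, define
$$\zeta_n=\re\,B^nL^{\ell-n}\big(c\beta^{-\ell}a_\tau e^{\ii kx_2}\big),\qquad0\leq n\leq\ell.$$
Then $L\zeta_n=B\zeta_{n-1}$ exactly. On the amplitude of $e^{\ii kx_2}$, the operators $B$ and $L$ act as
$$\beta-K\tau^{1/2}b_2\partial_2\qquad\text{and}\qquad1+\nu\lambda^2-2\ii\nu\tau k\partial_2-\nu\tau\nabla^2.$$
The derivative terms have relative size at most $CK^8/k\leq CK^{-42}$, and $|\beta|\geq K\lambda$ on $\supp a_\tau$. Therefore
\begin{gather}
\|\zeta_n\|\lessapprox\tau^{-1/2}K^{n-\ell},\qquad\zeta_\ell=c\big(a_\tau\cos kx_2+O(K^{-40})\big),\label{wave}\\
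L\zeta_0=\re(ge^{\ii kx_2}),\qquad|D^sg|\lessapprox\tau^{1/2}K^{8s-1}.\label{seed}
\end{gather}
For any $F\in C_0^\infty(\Omega)$, two integrations by parts give
\begin{equation}\label{oscill}
\|Fe^{\ii kx_2}\|_{-1}\leq k^{-1}\|F\|+Ck^{-2}\|F\|_{H^2}.
\end{equation}
Hence $\|\zeta_\ell\|_{-1}\leq C\lambda^{-1}+C\tau^{1/2}K^{18}\to0$.

\emph{Step 3: the seed.} As $|\partial_1\bar y_{-1}|$ is bounded below on $\supp a$, we can take
$$\bm v_0=\nabla^\perp\re\frac{ge^{\ii kx_2}}{\ii k\tau\,\partial_1\bar y_{-1}}.$$
By \eqref{seed}, $|\bm v_0|\lessapprox\tau^{-1/2}K^{-1}$, so $\tau\|\bm v_0\|^2\to0$. The term in which $\nabla^\perp$ falls on the exponential produces $L\zeta_0$, and we obtain
$$Lw_0=-\tau\bm v_0\cdot\nabla\bar y_{-1}=L\zeta_0+O(\tau K^{10}).$$

\emph{Step 4: the remainder.} The amplifier also displaces the background. To account for this, let $\theta_0=0$ and $\theta_n=\theta_{n-1}-\tau\bm v_n\cdot\nabla\bar y_{n-1}$ for $1\leq n\leq\ell$. Then $|D^s\theta_n|\leq C\tau^{1/2}K^{1+8s}$ for $s\leq2$. By \eqref{response}, the remainder $\varepsilon_n=w_n-\zeta_n-\theta_n$ satisfies $L\varepsilon_0=O(\tau K^{10})$ and
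$$L\varepsilon_n-B\varepsilon_{n-1}=\nu\tau\nabla^2\theta_n-a_0\tau\theta_{n-1}-\tau\bm v_n\cdot\nabla\theta_{n-1}=O(\tau K^{10}).$$
Since $\bm b\cdot\nabla\varepsilon=\nabla\cdot(\varepsilon\bm b)$, estimate \eqref{sp1} shows that $L^{-1}B$ has norm at most $CK$ on $L^2(\Omega)$. Thus $\|\varepsilon_n\|\leq C\tau K^{10+n}$. Moreover,
$$\|\varepsilon_n\|_{-1}\leq C\left(\|\varepsilon_{n-1}\|_{-1}+K\tau^{1/2}\|\varepsilon_{n-1}\|+\tau K^{10}\right).$$
For $n\leq\ell$ we conclude that $\|\varepsilon_n\|\leq CK^{13}$ and $\|\varepsilon_n\|_{-1}\leq CK^{-37}$. Together with \eqref{wave} this gives
\begin{equation}\label{grown}
\tau\|w_n\|^2\to0\ \ (n<\ell),\qquad\|w_\ell-ca_\tau\cos kx_2\|\leq CK^{13},\qquad\|w_\ell\|_{-1}\to0.
\end{equation}

\emph{Step 5: the flux.} The last control is
$$\bm v_{\ell+1}=-\rho ck^{-1}\nabla^\perp(a_\tau\sin kx_2)=\rho c\big(a_\tau\cos(kx_2)\bm e_1+O(K^{-40})\big).$$
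We have $\tau\rho c^2=2$ and $\tau|\bm v_{\ell+1}|\leq CK^{-48}$. So by \eqref{grown},
$$\big\|\tau(\bar y_\ell+w_\ell)\bm v_{\ell+1}-a_\tau^2(1+\cos2kx_2)\bm e_1\big\|\to0.$$
The function $\partial_1(a_\tau^2)\cos2kx_2$ tends to zero in $H^{-1}(\Omega)$ by \eqref{oscill}. Hence \eqref{response}, \eqref{envelope} and \eqref{grown} give $\|Lw_{\ell+1}+\nabla\cdot\bm r\|_{-1}\to0$. By \eqref{sp1}, $\|w_{\ell+1}+\nabla\cdot\bm r\|_*\to0$, and in particular $\tau\|w_{\ell+1}\|^2\to0$.

Only two terms of the cost survive. Since $\|a_\tau\cos kx_2\|^2\to\frac12\|a\|^2$,
$$\frac\tau2\|\bm v_{\ell+1}\|^2\to\frac\rho2\|a\|^2,\qquad\frac{\alpha_1\tau}2\|w_\ell\|^2\to\frac{\alpha_1}{2\rho}\|a\|^2.$$
As $\|a\|^2=\|\bm r\|_{L^1}$, the lemma follows.
\end{proof}

\subsection{The Limit of the Time-discrete Problems}
We can now prove the first main result.

\begin{theorem}\label{thm:time}
Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a bounded Lipschitz domain, and assume \eqref{data}. Then
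$$\lim_{\tau\to0}j^\tau=j_*,$$
with $j_*$ given by \eqref{relaxed}. Moreover:
\begin{enumerate}
\item[(i)] Let $\bm u$ be any optimal control of \textup{(BCP)} and $p$ its adjoint state. Then $j^\tau\to j$ if and only if $|\nabla p|\leq\sqrt{\alpha_1}$ a.e. in $Q$.
\item[(ii)] If $\|\nabla p\|_{L^\infty(Q)}<\sqrt{\alpha_1}$, then $\bm u$ is the only optimal control, and any discrete controls with $J^\tau-j^\tau\to0$ converge to $\bm u$ in $\U$.
\item[(iii)] If $\alpha_1=0$, then $j^\tau\to0$ for every target $y_T$.
\end{enumerate}
\end{theorem}
\begin{proof}
For bounded $\bm v\in\U$ and any $\bm m$, the function $y_{\bm m}$ solves \eqref{state} with source $f-\nabla\cdot\bm r$, where $\bm r=\bm m-y_{\bm m}\bm v$. Apply Lemmas \ref{lem:upper} and \ref{lem:pulse}, and note that $\inf_\rho\frac12(\rho+\alpha_1/\rho)=\sqrt{\alpha_1}$. By density of bounded controls, $\limsup j^\tau\leq j_*$. If $\alpha_1=0$, then $\mathcal P=\{0\}$ and $j_*=0$ by Lemma \ref{lem:dual}. This proves the limit formula in that case, and (iii).

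Let now $\alpha_1>0$, and let $p\in\mathcal P$ be arbitrary. Consider discrete controls $\bm v^\tau$ of bounded cost, so that their states $y^\tau$ are bounded in $L^2(Q)$. Let $p_n$ be the mean of $p$ over $I_n$, and let $\hat y=y_{n-1}$ on $I_n$. Testing \eqref{semi} with $\tau p_n$ and summing gives
\begin{equation}\label{sum}
\tau\sum_{n=1}^N\big[(y_n,q_n)-(f_n,p_n)\big]+(y_N,p(T))-(1-a_0\tau)(\phi,p_1)=\iint_Q\hat y\,\bm v^\tau\cdot\nabla p\,dxdt,
\end{equation}
where
$$q_n=\frac{p_n-p_{n+1}}\tau+\nu Ap_n+a_0p_{n+1}\ \ (n<N),\qquad q_N=\frac{p_N-p(T)}\tau+\nu Ap_N.$$
Since $\partial_tp$ and $Ap$ belong to $L^2(Q)$, the step functions $(q_n)$ tend to $q=-\partial_tp+\nu Ap+a_0p$ in $L^2(Q)$. By continuity of translations, $y^\tau-\hat y\rightharpoonup0$ in $L^2(Q)$. Also $\|\hat y\|_Q^2\leq\|y^\tau\|_Q^2+\tau\|\phi\|^2$. Combining these facts with \eqref{cost} and \eqref{sum} yields
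\begin{equation}\label{lower}
J^\tau(\bm v^\tau)\geq\Lp(\bm v^\tau,\hat y,y_N)-o(1).
\end{equation}
By Lemma \ref{lem:dual}, $\liminf j^\tau\geq j_*$.

Statement (i) now follows from Lemma \ref{lem:cert}. For (ii), use the inequality of Lemma \ref{lem:cert}(i) with $\vartheta<1$. It gives uniqueness through \eqref{weakdual}, and convergence through \eqref{lower}.
\end{proof}

\begin{remark}\label{rem:L2}
The lower bound uses only that $\bm v_n\in\mathbb S$, that $y_n\in L^2(\Omega)$, and that \eqref{semi} holds against test functions in $D(A)$ with bounded gradient. The theorem is therefore unchanged if all such pairs are admitted in the definition of $j^\tau$.
\end{remark}

\begin{remark}
Let $\alpha_2=0$, and suppose that $y_d$ is not in the $L^2(Q)$ closure of $S(\U)$. Then $j\geq c\alpha_1$ with $c>0$ independent of $\alpha_1$. On the other hand the $y_{\bm m}$ are dense in $L^2(Q)$, so $j_*=o(\alpha_1)$ as $\alpha_1\to\infty$. Thus for every such target the time discretization has the wrong limit once $\alpha_1$ is large. In that case, by weak lower semicontinuity of the cost, no weak limit $(\bm v,y)$ of almost optimal discrete controls and states satisfies $y=S(\bm v)$.
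\end{remark}

\section{Space discretization}\label{se:space}
In this section we assume (M). We show that \eqref{full} has pulses of price zero, and then give a convergent variant.

\subsection{Two Identities for the Bercovier-Pironneau Pair}
We call the vertices, edges and triangles of $\mathcal T_H$ \emph{coarse}.

\begin{lemma}\label{lem:BP}
There is a constant $C_0$ with the following property. Let $z$ be a coarse vertex at distance greater than $C_0h$ from the edges of $\mathcal T_0$. Then there are $\Psi_z\in V_{0h}$, $\chi_z\in\Lambda_{0H}$, $\bm c_z\in\mathbb S_h$ and, for each coarse triangle $\mathbb T$ with vertices $z,z_1,z_2$, a field $\bm b_{z,\mathbb T}\in\mathbb S_h$, such that for all $y\in V_h$
\begin{align}
(\bm c_z,\nabla y)&=(\nabla\Psi_z,\nabla y),\label{id1}\\
(\bm b_{z,\mathbb T}\cdot\nabla y,\Psi_z)&=h^{-2}(z_2-z_1)\cdot\int_{\mathbb T}\nabla y\,dx.\label{id2}
\end{align}
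All of them are supported within distance $C_0h$ of $z$. Moreover $\chi_z=1$ on $\supp\bm c_z$, and $|\Psi_z|+|\chi_z|+h|\bm c_z|+h|\bm b_{z,\mathbb T}|\leq C_0$.
\end{lemma}
\begin{proof}
In a triangle of $\mathcal T_0$, the nodes of $\mathcal T_h$ form a lattice with edge vectors $d_1,d_2,d_3$, where $d_1+d_2+d_3=0$. We construct compactly supported functions on the infinite lattice. They are translates and dilates of finitely many fixed functions, which gives the bounds.

Let $\varphi_x$ be the nodal basis function of $V_h$ at $x$. Put $\psi_z=\varphi_z-\frac12\sum_x\varphi_x$, where $x$ runs over the midpoints of the six coarse edges at $z$. This function has mean zero on every coarse edge. Green's formula on each coarse triangle therefore gives
\begin{equation}\label{orth}
(\nabla\psi_z,\nabla q)=0,\qquad\forall q\in\Lambda_H.
\end{equation}

Identify the functional $y\mapsto y(z+\sum n_id_i)$ with the monomial $X_1^{n_1}X_2^{n_2}X_3^{n_3}$ in the ring $\mathbb R[X_1,X_2,X_3]/(X_1X_2X_3-1)$, and let $\delta_i=X_i-X_i^{-1}$. We have $\int\varphi_z\nabla y=\frac13\int_{\supp\varphi_z}\nabla y$. By Green's formula this vector functional is, up to a rotation by a right angle,
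$$\tfrac16\big[(d_2-d_3)(\delta_1-\delta_3)+(d_3-d_1)(\delta_2-\delta_3)\big].$$
The vectors $d_2-d_3$ and $d_3-d_1$ are independent. So the functionals $y\mapsto(\bm c,\nabla y)$, with $\bm c\in V_h\times V_h$ compactly supported, form the ideal $\mathcal I$ generated by $\delta_1-\delta_3$ and $\delta_2-\delta_3$.

At a complex zero of $\mathcal I$, both $X_2$ and $X_3$ belong to $\{X_1,-1/X_1\}$. The relation $X_1X_2X_3=1$ then forces $X_1^3=1$ or $X_1=\pm1$. By Hilbert's Nullstellensatz, and taking real parts, $(1-X_1^6)^s\in\mathcal I$ for some integer $s$. Define
$$\Psi_z=\sum_{i=0}^s(-1)^i\binom si\psi_{z+6id_1}.$$
The functional $y\mapsto(\nabla\Psi_z,\nabla y)$ is a multiple of $(1-X_1^6)^s$, so it has the form \eqref{id1}. The points $z+6id_1$ are coarse vertices, and hence \eqref{orth} shows that $\bm c_z\in\mathbb S_h$. Let $\chi_z$ be a sum of coarse basis functions that equals one on $\supp\bm c_z$.

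For \eqref{id2}, let $z_3=z_1+z_2-z$, let $\varphi_{il}$ be the basis function at the midpoint of $[z_i,z_l]$, and put
$$\bm b_{z,\mathbb T}=-24h^{-2}\big[\varphi_{12}(z_2-z_1)+\varphi_{23}(z_3-z_2)+\varphi_{31}(z_1-z_3)\big].$$
For $q\in\Lambda_H$ we have $(z_l-z_i)\cdot\nabla q=q(z_l)-q(z_i)$ on $\supp\varphi_{il}$. All basis functions have the same integral, so $(\bm b_{z,\mathbb T},\nabla q)=0$ and $\bm b_{z,\mathbb T}\in\mathbb S_h$.

This field is supported in four coarse triangles whose vertices lie within two coarse edges of $z$. Its product with $\psi_{z+6id_1}$ thus vanishes for $i\geq1$. Its product with $\psi_z$ is supported in $\mathbb T$, where only $\varphi_{12}$ contributes. The mean of $\varphi_{12}\psi_z$ is $-\frac1{24}$ on the fine triangles of $\mathbb T$ at $z_1$ and $z_2$, is $-\frac1{12}$ on the central one, and is zero on the one at $z$. The last two share an edge parallel to $z_2-z_1$, so $(z_2-z_1)\cdot\nabla y$ has the same value on both. Summing over the four triangles gives \eqref{id2}.
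\end{proof}

We call $\Psi_z$ and $\chi_z$ \emph{probes}. The identities let us pass back and forth between the two kinds. Let $y\in V_h$ and $\sigma>0$.
\begin{itemize}
\item[(a)] If $|(\nabla y,\nabla\Psi_z)|\geq\sigma$, then $|(\bm c_z\cdot\nabla y,\chi_z)|\geq\sigma$.
\item[(b)] If $|(\nabla y,\nabla\chi_z)|\geq\sigma$, then $|\int_{\mathbb T}\nabla y|\geq ch\sigma$ for some coarse triangle $\mathbb T\subset\supp\chi_z$, because $\nabla\chi_z$ is constant on coarse triangles.
\item[(c)] If $|\int_{\mathbb T}\nabla y|\geq h\sigma$, then $|(\bm b_{z',\mathbb T}\cdot\nabla y,\Psi_{z'})|\geq c\sigma$ for some vertex $z'$ of $\mathbb T$.
\end{itemize}
Here and below $c$ denotes positive constants, and all vertices stay away from the edges of $\mathcal T_0$.

\subsection{Collapse of the Fully Discrete Problems}
We need three standard estimates for $\varphi\in V_{0h}$, see \cite{BS}. If $D$ is a square of side at least $4h$ whose concentric dilate $4D$ lies in $\Omega$, and $\mathcal B\subset\Omega$ is a ball of radius $Ch$, then
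\begin{gather}
\|\varphi\|_{L^\infty}\leq C|\log h|\,\|\nabla\varphi\|,\qquad\osc_D\varphi\leq C|\log h|\,\|\nabla\varphi\|_{L^2(4D)},\label{fe1}\\
\osc_{\mathcal B}\varphi+\|\nabla\varphi\|_{L^2(\mathcal B)}\leq C_\epsilon h^{1-\epsilon}\|A\varphi\|.\label{fe2}
\end{gather}
The first two follow from Poincar\'e's inequality on dyadic balls down to radius $h$. For the third, $\varphi$ is the Ritz projection of a function $\tilde\varphi$ which, by convexity of $\Omega$, satisfies
\begin{equation}\label{ritz}
\|\tilde\varphi\|_{H^2}+h^{-1}\|\nabla(\varphi-\tilde\varphi)\|\leq C\|A\varphi\|.
\end{equation}
One then uses $H^2\subset W^{1,q}$ for all $q<\infty$, and an inverse inequality.

\begin{lemma}\label{lem:free}
Let $0<\kappa\leq1$, and let $h\to0$ with $h^{2-\kappa}\leq\tau\leq h^\kappa$. Then scheme \eqref{full}, with controls in $\mathbb S_h$, has pulses of price zero.
\end{lemma}
\begin{proof}
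\emph{Step 1: the background.} The quotients $(\bar y_n-\bar y_{n-1})/\tau$ solve the uncontrolled scheme with source $(f_n-f_{n-1})/\tau$, which is bounded in $L^2(\Omega)$. The first of them has the form $L^{-1}(f_n-(\nu A+a_0)\bar y_{n-1})$. By \eqref{sp2} they are bounded in $L^2(\Omega)$ for $n\tau$ near $t_*$, and the scheme gives $\|A\bar y_n\|\leq C$ there. By \eqref{ritz} and Rellich's theorem, $\bar y_n\to Y$ in $H_0^1(\Omega)$ as $n\tau\to t_*$.

Fix an even integer $\ell\geq4(1+1/\kappa)$ and number the steps of the pulse $n=1,\dots,\ell$. Put
$$K=(h\tau)^{-1/\ell},\qquad\sigma_n=hK^n,\qquad F=-\nabla\cdot\bm r.$$
Then $\tau^{-1/\ell}\leq K\leq\tau^{-1/4}$ and $\sigma_\ell=1/\tau$. Since $\bm r$ is adapted, $|\nabla Y|\geq2c_0>0$ near $\supp F$.

Consider the squares $D$ of a grid of side $\varrho=|\log h|^{-2}$ that meet $\supp F$. Call $D$ \emph{good} if $4D$ lies in one triangle of $\mathcal T_0$ and $\frac12D$ contains a coarse triangle $\mathbb T_D$ with
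$$\Big|\int_{\mathbb T_D}\nabla\bar y_0\,dx\Big|\geq c_0|\mathbb T_D|.$$
The squares violating the first condition have total area $O(\varrho)$. Each square violating the second contributes at least $c\varrho^2$ to $\|\nabla(\bar y_0-Y)\|^2$. So the squares that are not good have total area $o(1)$. The number of squares is $\lessapprox1$. Fix a point $x_D\in\mathbb T_D$ in each good square.

\emph{Step 2: amplification.} We construct the controls so that, before step $n$,
\begin{equation}\label{ind1}
\|\nabla w_{n-1}\|\lessapprox\sigma_{n-1},\qquad\|w_{n-1}\|_*\lessapprox\tau\sigma_{n-1},
\end{equation}
and so that each good square carries a field $\bm g_{D,n}$ and a probe $\pi_{D,n}$ from Lemma \ref{lem:BP}, supported within distance $Ch$ of $x_D$, with
\begin{equation}\label{ind2}
|(\bm g_{D,n}\cdot\nabla y_{n-1},\pi_{D,n})|\geq c\sigma_{n-1}.
\end{equation}
The pair will have the form $(\bm b_{z,\mathbb T},\Psi_z)$ for odd $n$ and $(\bm c_z,\chi_z)$ for even $n$. For $n=1$ these properties hold by $w_0=0$ and (c).

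Assume \eqref{ind1} and \eqref{ind2}. The supports for different squares are disjoint. We can therefore choose $\bm v_n=\sum_Ds_D\bm g_{D,n}\in\mathbb S_h$, with $|s_D|\leq CK$, such that $\mu_n=-\bm v_n\cdot\nabla y_{n-1}$ satisfies
\begin{equation}\label{choice}
(\mu_n,\pi_{D,n})=\sigma_n\ \ (n<\ell),\qquad(\mu_\ell,\pi_{D,\ell})=\sigma_\ell F_D,\quad\text{where }F_D=\int_DF\,dx.
\end{equation}
Then $\|\bm v_n\|\lessapprox K$. By \eqref{ind1}, and \eqref{fe2} for $\bar y_{n-1}$,
\begin{equation}\label{tv}
\|\mu_n\|_{L^1}\leq\|\bm v_n\|\left(\|\nabla w_{n-1}\|+\|\nabla\bar y_{n-1}\|_{L^2(\supp\bm v_n)}\right)\lessapprox\sigma_n.
\end{equation}
By \eqref{fe1}, also $\|\mu_n\|_{-1}\lessapprox\sigma_n$. Equation \eqref{response} reads $w_n=Ew_{n-1}+\tau L^{-1}\mu_n$, so \eqref{sp1} gives \eqref{ind1} for $w_n$.

If $n<\ell$, test \eqref{response} with $\pi=\pi_{D,n}$:
$$\nu(\nabla w_n,\nabla\pi)=\sigma_n-\tau^{-1}\big(w_n-(1-a_0\tau)w_{n-1},\pi\big).$$
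By \eqref{fe1}, the last term has modulus $\lessapprox h^2\tau^{-1}\sigma_n\leq h^\kappa\sigma_n$. By \eqref{fe2}, $|(\nabla\bar y_n,\nabla\pi)|\lessapprox h\leq\sigma_n/K$. Hence $|(\nabla y_n,\nabla\pi)|\geq\sigma_n/(2\nu)$ for small $h$. Now (a) for odd $n$, and (b) followed by (c) for even $n$, give \eqref{ind2} at step $n+1$. The supports move by at most $Ch$ in each of the $\ell$ steps. This completes the induction.

So far the cost is negligible: $\tau\|\bm v_n\|^2\lessapprox\tau^{1/2}$ for all $n$, and $\|w_n\|_*\lessapprox1/K$ for $n<\ell$.

\emph{Step 3: the last step.} As $\ell$ is even, $\pi_{D,\ell}=1$ on $\supp\bm g_{D,\ell}$. So \eqref{choice} says that $\int_D\tau\mu_\ell=F_D$. Let $\mu=\sum_DF_D\delta_{x_D}$, with the sum over good squares. By \eqref{tv} and \eqref{fe2}, for $\varphi\in V_{0h}$,
$$|\langle\tau\mu_\ell-\mu,\varphi\rangle|=\Big|\sum_D\int_D\tau\mu_\ell\,(\varphi-\varphi(x_D))\,dx\Big|\lessapprox h\|A\varphi\|.$$
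Thus \eqref{sp2} gives $\|L^{-1}(\tau\mu_\ell-\mu)\|_*\lessapprox h\tau^{-1/2}\leq h^{\kappa/2}$. Next, by \eqref{fe1} and the Cauchy-Schwarz inequality,
\begin{align*}
|\langle\mu-F,\varphi\rangle|&\leq C\varrho^2|\log h|\sum_D\|\nabla\varphi\|_{L^2(4D)}+o(1)\|\varphi\|\\
&\leq\big(C\varrho|\log h|+o(1)\big)\|\nabla\varphi\|.
\end{align*}
So $\|\mu-F\|_{-1}\to0$. By \eqref{sp1} we conclude that $\|w_\ell-F\|_*\to0$, and in particular $\tau\|w_\ell\|^2\to0$.
\end{proof}

\begin{theorem}\label{thm:collapse}
Assume \eqref{data} and \textup{(M)}. Let $0<\kappa\leq1$, and let $h\to0$ with $h^{2-\kappa}\leq\tau\leq h^\kappa$. Then for all weights $\alpha_1,\alpha_2\geq0$ and all targets $y_d\in L^2(Q)$, $y_T\in L^2(\Omega)$,
$$\lim j_h^\tau=0.$$
Consequently the globally optimal discrete controls tend to zero in $[L^2(Q)]^2$. Their states tend to $y_d$ in $L^2(Q)$ if $\alpha_1>0$, and their final states tend to $y_T$ in $L^2(\Omega)$ if $\alpha_2>0$.
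\end{theorem}
\begin{proof}
Lemmas \ref{lem:upper} and \ref{lem:free} give $\limsup j_h^\tau\leq G(y_{\bm m},y_{\bm m}(T))$ for every $\bm m$. The divergence maps $[L^2(\Omega)]^2$ onto $H^{-1}(\Omega)$. Hence every $y\in L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ with $y(0)=\phi$ has the form $y_{\bm m}$. The corresponding pairs $(y,y(T))$ are dense in $L^2(Q)\times L^2(\Omega)$, so the infimum of the bound is zero. The remaining statements follow because each term of \eqref{cost} is nonnegative.
\end{proof}

\subsection{A Convergent Variant}
Both instabilities can be removed without changing \eqref{full}. Each step then still requires one elliptic solve with a matrix independent of the control.

\begin{theorem}\label{thm:repair}
Assume \textup{(M)}, and replace $\mathbb S_h$ by
$$\{\nabla^\perp\psi\,|\ \psi\in V_h,\ \tau\|\nabla\psi\|_{L^\infty}^2\leq\nu\}.$$
As $h,\tau\to0$ in any manner, the discrete optimal values tend to $j$. Every sequence of globally optimal discrete controls has a subsequence that converges strongly in $\U$ to an optimal control of \textup{(BCP)}.
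\end{theorem}
\begin{proof}
The fields $\bm v=\nabla^\perp\psi$ with $\psi\in C^\infty(\overline Q)$ are dense in $\U$. The nodal interpolants of the time averages of such a $\psi$ give uniformly bounded controls that converge to $\bm v$ and are admissible for small $\tau$. By Lemma \ref{lem:stable} their costs tend to $J(\bm v)$. By Lemma \ref{lem:state}, the upper limit of the optimal values is at most $j$.

Optimal discrete controls are thus bounded in $\U$, and a subsequence converges weakly to some $\bm u$. Lemma \ref{lem:stable} shows that each of the three terms of \eqref{cost} has lower limit at least the corresponding term of $J(\bm u)$. Hence $J(\bm u)=j$ and each term converges. In particular the norms of the controls converge, and the convergence is strong.
\end{proof}

\section{Examples}\label{se:examples}
In both examples $\Omega=(0,1)^2$, $\nu=a_0=T=1$, $\alpha_2=0$ and $\Phi=\sin\pi x_1\sin\pi x_2$.

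\medskip
\noindent\textbf{Example 1.} Let $\alpha_1>0$, $f=0$, $\phi=\Phi$, $\mu=2\pi^2+1$ and $y_d=2e^{-\mu t}\Phi$. The energy estimate and Poincar\'e's inequality give $\|S(\bm v)(t)\|\leq e^{-\mu t}\|\Phi\|$ for every control. So $\|S(\bm v)(t)-y_d(t)\|\geq e^{-\mu t}\|\Phi\|$, with equality for $\bm v=0$. The only optimal control is therefore $\bm u=0$, and its adjoint state is
$$p=-\frac{\alpha_1}{2\mu}\left(e^{-\mu t}-e^{\mu t-2\mu}\right)\Phi.$$
Since $\max|\nabla\Phi|=\pi$, Theorem \ref{thm:time} shows that $j^\tau\to j$ if and only if
$$\alpha_1\leq\alpha_c=\frac{4\mu^2}{\pi^2(1-e^{-2\mu})^2}\approx174.3.$$
As $j_*$ is nondecreasing in $\alpha_1$, it stays positive for $\alpha_1>\alpha_c$. For such $\alpha_1$, and for meshes and time steps as in Theorem \ref{thm:collapse}, there are three different values:
$$0=\lim j_h^\tau<\lim j^\tau<j.$$

\medskip
\noindent\textbf{Example 2.} The second example of \cite{GSYY} has $\alpha_1=10^6$. Its data are chosen so that \eqref{state}, \eqref{adjoint} and \eqref{first} hold with
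$$y=e^t(-3\sin2\pi x_1\sin\pi x_2+1.5\sin\pi x_1\sin2\pi x_2),\qquad p=(1-t)\Phi,$$
and with $\bm u$ the orthogonal projection of $p\nabla y$ onto $\U$. This control is $e^t(1-t)$ times a fixed $L^2$ field that is smooth in $\Omega$, so \eqref{data} holds. It is not zero, because $p\nabla y$ is not a gradient.

Here $|\nabla p|\leq\pi<\sqrt{\alpha_1}$. By Lemma \ref{lem:cert} and Theorem \ref{thm:time}, $\bm u$ is the unique global minimizer of (BCP), and almost optimal time-discrete controls converge to it. Yet by Theorem \ref{thm:collapse}, on uniformly refined meshes with $\tau$ proportional to $h$, the global minimizers of the fully discrete problems tend to zero. Any family of fully discrete stationary points that converges to $\bm u$, as the computed ones in \cite{GSYY} appear to do, therefore fails to be globally optimal on all sufficiently fine meshes.

\section{Conclusion and Outlook}\label{se:conclusion}
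We determined the limits of the discrete optimal values for the scheme of \cite{GSYY}, under \eqref{data} and homogeneous boundary conditions. Explicit advection lets the control produce an arbitrary additional flux at the price $\sqrt{\alpha_1}$. The time-discrete values therefore converge to the right limit exactly when the convexification does not lower the optimal value. Under the hypotheses of Theorem \ref{thm:collapse}, the weak divergence constraint reduces this price to zero. Exact incompressibility together with the stability bound removes both effects.

Several questions remain open. The proof of collapse uses a locally periodic mesh and $\tau\geq h^{2-\kappa}$, so it does not cover unstructured meshes or time steps of order $h^2$ and smaller. We did not optimize the exponents in Lemma \ref{lem:pulse}, and we have no estimate of the resolution at which the spurious controls become the cheapest ones. It would also be useful to know whether descent methods can be attracted to them, and what the limits are for higher-order schemes with explicit advection.

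\end{document}
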